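# On the Cost of Directional Components in Estimating the Distribution of Spatial Sample Means

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Data are observed on a rectangle of $N$ lattice cells. The errors are non-stationary and $m$-dependent, and the expected values are a sum of $D$ arbitrary components, each constant along a given lattice direction. Suppose that $m$ is fixed and known, that the error moments of order $2+\delta$, $0<\delta\le2$, are bounded, and that the variance of the normed sample mean is bounded away from zero. If the number of parameters is at most a small multiple of $N/\log(2D)$, the minimax error in estimating the distribution of the normed sample mean is of exact order $N^{-\delta/(2+\delta)}+K/N$. Here $K$ is the area that the Minkowski sum of the directions leaves uncovered in the corners of its bounding box. A normal approximation attains this order. On an $n\times n$ square, some set of $D$ directions permits uniformly consistent estimation if and only if $D=o(n^{2/3})$. With four moments, some set permits the rate $1/n$ if and only if $D=O(n^{1/3}\log^{2/3}n)$.

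Key words: $m$-dependent random variables, estimating distributions, directional components, minimax rates, discrete tomography.

## 1. Introduction

When spatial data have varying expected values, block resampling mistakes variation in the mean for dependence in the errors. Ekström & Belyaev (2001) showed that the distribution of the sample mean can still be estimated if the expected values decompose additively into directional components. Their directions are those of the rows and the columns. For related subsampling methods, see Ekström & Sjöstedt-de Luna (2004) and Ekström (2008). For unrestricted means, Yap (2026) gives conservative variance estimators.

Rows and columns are not the only directions in an image. Scan lines, ditches and planting rows may cross the lattice at any angle. In the present paper we ask how many directional components can be allowed, and what a given set of them costs.

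The model is a regression with many nuisance parameters, but the known results for such regressions do not answer the question. For independent errors, the sufficient conditions of Cattaneo *et al.* (2018) and Kline *et al.* (2020) keep all leverages below $1/2$ and below $1$, respectively. Jing & Mikusheva (2026) allow dependent errors, and prove consistency of Rao's (1970) unbiased quadratic estimator for contrasts orthogonal to the nuisance regressors. The sample mean is not such a contrast. Moreover, a single oblique direction produces cells of leverage one, and Rao's equations then have no solution.

Cells of leverage one are known from discrete tomography, where they are the cells determined by line sums. They fill regions in the corners of the rectangle; see Ceko *et al.* (2020, Theorem 3) and the references there. Our main result, Theorem 2, says that these corners account for the whole cost, in order of magnitude, provided that the proportion of parameters is below $c/\log(2D)$. The proportion itself does not enter the rate. The difficulty is to show that the many other cells near the boundary do no further harm. For this we construct one-sided filters of small norm that remove all the components. The construction combines the determinant bound behind Siegel's lemma (Bombieri & Vaaler, 1983) with prediction from a half-plane (Helson & Lowdenslager, 1958).

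Section 2 contains the estimator and the theorems. Section 3 determines how many directions a square can carry. The lemmata are proved in the Appendix.

Sets are denoted by calligraphic letters, $\Phi$ is the standard normal distribution function, and $I$ is the identity matrix. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $*$ for convolution, and $\wedge,\vee$ for minimum and maximum. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on the numbers $m,\delta,\tau,\gamma_0$ introduced below, and $x\asymp y$ means $cy\le x\le Cy$.

## 2. Results

Let $\mathcal I=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ and $N=n_1n_2\ge2$. We observe $Y_i=\mu_i+X_i$, $i\in\mathcal I$. Let $F$ be the distribution function, and $\gamma$ the variance, of $\sqrt N(\bar Y-\bar\mu)$.

Fix an integer $m\ge0$. Write $i\sim j$ if $|i_1-j_1|\vee|i_2-j_2|\le m$, and put $q=(2m+1)^2$. For a known linear space $\mathcal M\subset\mathbb R^{\mathcal I}$ we assume:

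**AM**: $E[X_i]=0$ for all $i$, and $\mu\in\mathcal M$.

**AD**$(m)$: Two collections of the $X_i$ are independent whenever no index $i$ of the first and $j$ of the second satisfy $i\sim j$.

**AL**$(\delta)$: $E|X_i|^{2+\delta}\le\tau$ for all $i$.

**AV**: $\gamma\ge\gamma_0$.

Here $0<\delta\le2$, $\tau\ge20$ and $0<\gamma_0\le1/2$ are fixed. The numerical restrictions serve only to leave room for the lower bounds. Let $R$ denote either of the two minimax risks
$$
\inf_{\hat\gamma}\sup E|\hat\gamma-\gamma|,\qquad \inf_{\hat F}\sup E\Big[\sup_x|\hat F(x)-F(x)|\Big].
$$
The infima are over all estimators, and the outer suprema are over all laws satisfying the four assumptions.

Let $P$ be the orthogonal projection on $\mathcal M^\perp$, and define
$$
\omega=\min\Big\{\|M\|_F+\sum_{i\sim j}|M_{ij}-1|\ :\ M=M^T=PMP\Big\}.\tag{1}
$$
Taking $M=0$ shows that $\omega\le qN$. With a minimizer $M$ of this convex program, put
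$$
\hat\gamma=Y^TMY/N,\qquad \hat F(x)=\Phi\big(x/\sqrt{\hat\gamma\vee\gamma_0}\big).\tag{2}
$$
This is Rao's estimator with the constraints $M_{ij}=1$, $i\sim j$, replaced by a penalty.

**Theorem 1**
*For every linear space $\mathcal M$, $R\asymp N^{-\delta/(2+\delta)}+\omega/N$, and the estimators (2) attain this order.*

*Remark.* The method behind Theorem 1 is not new. Describing a minimax risk by a convex modulus goes back, for quadratic functionals, to Donoho & Nussbaum (1990). Park & Jung (2026) use a related duality for covariances on dependency graphs. The main work of this paper is the evaluation of $\omega$.

Call a symmetric matrix $\Delta$ *admissible* if $|\Delta_{ij}|\le1$ for $i\sim j$, $\Delta_{ij}=0$ otherwise, and $\|P\Delta P\|_F\le1$.

**Lemma 1**
*$\omega$ is the maximum of $\sum_{i,j}\Delta_{ij}$ over admissible $\Delta$.*

**Lemma 2**
*The estimator in (2) satisfies $E|\hat\gamma-\gamma|\le C(N^{-\delta/(2+\delta)}+\omega/N)$.*

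*Proof of Theorem 1.* Theorem 2.6 of Chen & Shao (2004) states that a sum of a centered $m$-dependent planar field $\{\xi_i\}$, normed to variance one, is within $75(10m+1)^{2(p-1)}\sum E|\xi_i|^p$ of $\Phi$ in the Kolmogorov distance, for $2<p\le3$. With $p=2+(\delta\wedge1)$ this gives
$$
\sup_x|F(x)-\Phi(x/\sqrt\gamma)|\le CN^{-(\delta\wedge1)/2}\le CN^{-\delta/(2+\delta)}.
$$
The function $u\mapsto\Phi(x/\sqrt u)$ is Lipschitz on $[\gamma_0,\infty)$, uniformly in $x$. Hence Lemma 2 gives both upper bounds.

For the lower bounds we use Le Cam's two-point inequality. If two laws of $Y$, possibly mixed over $\mu$, have total variation distance at most $1/2$, then the risk is at least a quarter of the distance between the two estimands. Distribution functions are separated by $\psi(F)=\int e^{-x^2/2}dF(x)$, which satisfies $|\psi(F)-\psi(F')|\le2\sup|F-F'|$. In both pairs below, the first error field is standard normal white noise $Z$.

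In the first pair $\mu=0$. The second field is $Z_i+N^{1/(2+\delta)}\xi_i$, where the $\xi_i$ are independent of each other and of $Z$, equal $\pm1$ with probability $1/(8N)$ each, and are zero otherwise. The assumptions hold, and the total variation distance is at most $1/4$. With $s^2=N^{-\delta/(2+\delta)}$, the two values of $\gamma$ differ by $s^2/4$. The values of $\psi$ differ by
$$
2^{-1/2}E\big[1-e^{-s^2(\sum\xi_i)^2/4}\big]\ge cs^2.
$$

In the second pair, the second field is Gaussian with covariance $I+\Delta/(2q)$, where $\Delta$ is a maximizer in Lemma 1. Since $\|\Delta\|\le q$, the assumptions hold. Here $\gamma=1+\omega/(2qN)$ and $\psi(F)=(1+\gamma)^{-1/2}$, so both estimands are separated by $c\omega/N$.

Give $\mu$ the centered normal law with covariance $u(I-P)$, and multiply $Y$ by $W=P+(1+u)^{-1/2}(I-P)$. The two covariances become $I$ and $I+G$, where $G=W\Delta W/(2q)$. We have $\|G\|\le1/2$, and $\|G\|_F\le1$ for large $u$. The Kullback–Leibler divergence is then at most $\|G\|_F^2/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. □

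We now turn to directional components.

**Definition 1**
A *direction* is a pair $v=(a_v,b_v)$ of coprime integers, with $v$ and $-v$ identified. For a set $\mathcal V$ of $D\ge1$ directions, $\mathcal M(\mathcal V)$ is the space of all arrays
$$
\mu_i=\sum_{v\in\mathcal V}f_v(b_vi_1-a_vi_2),\qquad i\in\mathcal I,
$$
with arbitrary real functions $f_v$. A *ghost* for $\mathcal V$ is a finitely supported function on $\mathbb Z^2$ whose sum along every lattice line with direction in $\mathcal V$ is zero.

Thus $\mathcal M(\mathcal V)^\perp$ consists of the ghosts supported in $\mathcal I$. Put
$$
A=\sum_v|a_v|,\qquad B=\sum_v|b_v|,\qquad \rho=\frac A{n_1}+\frac B{n_2}.
$$
There is no non-zero ghost in $\mathcal I$ if $A\ge n_1$ or $B\ge n_2$ (Katz, 1978). Otherwise the ghosts form a space of dimension $(n_1-A)(n_2-B)$ (Hajdu & Tijdeman, 2001), and the proportion of parameters, $\dim\mathcal M(\mathcal V)/N$, lies between $\rho/2$ and $\rho$.

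Let $\mathcal V_+$ and $\mathcal V_-$ contain the directions with $a_vb_v>0$ and $a_vb_v<0$, respectively. Define
$$
K=K_++K_-,\qquad K_\pm=\sum_{v\in\mathcal V_\pm}\sum_{w\in\mathcal V_\pm}|a_vb_w|\wedge|a_wb_v|.\tag{3}
$$
The polygon $\sum_v[0,v]$ has an $A\times B$ bounding box, and its area is the sum of $|a_vb_w-a_wb_v|$ over unordered pairs. Subtraction shows that $K$ is the area of the part of the box outside the polygon.

**Theorem 2**
*Let $\mathcal M=\mathcal M(\mathcal V)$. There is a constant $c_0>0$, depending only on $m$, such that if $\rho\log(2D)\le c_0$, then*
$$
R\asymp N^{-\delta/(2+\delta)}+K/N.
$$
*Without any restriction on $\mathcal V$,*
$$
c\big(N^{-\delta/(2+\delta)}+1\wedge (K/N)\big)\le R\le C\big(N^{-\delta/(2+\delta)}+K/N+e^{-c/\rho}\big).\tag{4}
$$

*Remark.* Since $K\le AB\le\rho^2N/4$, we always have
$$
R\le C(N^{-\delta/(2+\delta)}+\rho^2).\tag{5}
$$
For comparison, the uncorrected mean squared residual has relative bias of order $\rho$, for $\rho\le1$, even under white noise. Some additional term is needed in (4) when $\rho$ is large, as $\mathcal V=\{(n_1,1)\}$ shows. We do not know whether $e^{-c/\rho}$ can be dropped when $\rho$ is small but $\rho\log(2D)$ is large.

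Four lemmata are needed. Call a cell *free* if every ghost in $\mathcal I$ vanishes there.

**Lemma 3**
*If $A\ge n_1$ or $B\ge n_2$, all cells are free. Otherwise at least $K/4$ cells are free.*

**Lemma 4**
*Let $\mathcal W\subset\mathcal V$, let $u,w$ be positive integers, and let $0<r\le1/2$ satisfy $\sum_{v\in\mathcal W}(|a_v|/u+|b_v|/w)\le r$. Let $\prec$ be a translation invariant total order on $\mathbb Z^2$, and let $f$ be finitely supported. Then there is a ghost $g$ for $\mathcal W$, supported in $\{y\succeq0:|y_1|<u,\ |y_2|<w\}$, such that*
$$
g(0)=1,\qquad \|g*f\|^2\le(e^2D/r)^{2r}\|f\|^2.
$$

For $\mathcal T\subset\mathcal I$, let $P_{\mathcal T}$ be the corresponding principal submatrix of $P$, and let $d(\mathcal T,\theta)$ be the number of its eigenvalues below $\theta$. Put $L=2D$.

**Lemma 5**
*There is an absolute constant $C_0$ with the following property. If $0<\beta\le1/8$ and $(\rho/\beta^2)\vee(1/\log_2L)\le\varepsilon\le1$, then for every $\mathcal T\subset\mathcal I$,*
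$$
d(\mathcal T,L^{-\varepsilon})\le C_0\big(\beta\log(1/\beta)\,|\mathcal T|+K\beta^{-4}\varepsilon^{-2}\big).
$$

**Lemma 6**
*Let $\Delta$ be admissible, $\mathcal T(z)=\{i:\max_j|\Delta_{ij}|>z\}$ and $\nu(z)=|\mathcal T(z)|$. For $z>0$ and $0<\theta<1$,*
$$
\nu(3qz/\theta)\le q^2\big(2d(\mathcal T(z),\theta)+z^{-2}\big).
$$

*Proof of Theorem 2.* The diagonal matrix with ones at the free cells and zeros elsewhere satisfies $P\Delta P=0$. By Lemmata 1 and 3, $\omega\ge N\wedge(K/4)$. Theorem 1 now gives the lower bounds.

For the upper bounds, let $\Delta$ be a maximizer in Lemma 1. Then
$$
\omega\le q\int_0^1\nu(z)\,dz\le q\Big(\int_0^{z_0}\nu(z)\,dz+\nu(z_0)\Big),\qquad z_0=L^{-1/8}.\tag{6}
$$
We may assume that $\rho\le1$, since otherwise $\omega\le qN$ suffices. Then $L\le2(A+B)\le2N$.

Put $\lambda=(3q)^{-16}$, and fix $\beta\le1/8$ so small that $2q^2C_0\beta\log(1/\beta)\le\lambda$. Set $c_0=\beta^2\log2$. By Lemmata 5 and 6, for all $z>0$ and all $\varepsilon$ allowed in Lemma 5,
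$$
\nu(3qL^\varepsilon z)\le\lambda\nu(z)+C(K\varepsilon^{-2}+z^{-2}).\tag{7}
$$
We iterate (7) in two ways.

First, if $\rho\log L\le c_0$, we may take $L^\varepsilon=2$. Since $\lambda(6q)^2<1/2$ and $\nu\le N$, iteration towards $z=0$ gives
$$
\nu(z)\le C(K\log^2L+z^{-2}),\qquad z>0.\tag{8}
$$

Second, for any $\rho\le1$, put
$$
\varepsilon_*=\frac{\rho}{\beta^2}\vee\frac{\log(3q)}{\log L},\qquad J=\Big\lfloor\frac1{32\varepsilon_*}\Big\rfloor.
$$
For $0\le k<J$ let $\varepsilon_k=\varepsilon_*+2^{-k-5}$ and $z_{k+1}=z_k/(3qL^{\varepsilon_k})$. These $\varepsilon_k$ are allowed in Lemma 5. As $3q\le L^{\varepsilon_*}$,
$$
z_J\ge z_0L^{-2J\varepsilon_*-1/16}\ge L^{-1/4}.
$$
Thus (7) gives $\nu(z_k)\le\lambda\nu(z_{k+1})+C(4^kK+L^{1/2})$. Since $4\lambda<1$,
$$
\nu(z_0)\le\lambda^J\nu(z_J)+C(K+\sqrt N),\qquad \lambda^J\le\lambda^{-1}(3q)^{-1/(2\varepsilon_*)}.\tag{9}
$$

Suppose that $\rho\log L\le c_0$. Then $\varepsilon_*=\log(3q)/\log L$, so $\lambda^J\le CL^{-1/2}$. Applying (8) at $z_J$, we obtain $\nu(z_0)\le C(K+\sqrt N)$ from (9). Also, by (8),
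$$
\int_0^{z_0}\nu(z)\,dz\le CKL^{-1/8}\log^2L+\int_0^1(N\wedge Cz^{-2})\,dz\le C(K+\sqrt N).
$$
Hence $\omega\le C(K+\sqrt N)$, by (6).

Suppose instead that $\rho\log L>c_0$. Then $L^{-1}\le e^{-c_0/\rho}$, so both $z_0$ and $\lambda^J$ are at most $Ce^{-c/\rho}$. Using $\nu\le N$ in (6) and (9), we get $\omega\le C(K+\sqrt N+Ne^{-c/\rho})$.

In both cases Theorem 1 completes the proof. □

## 3. An application to the choice of directions

For rows and columns, $K=0$. With $\delta=2$, the risk is therefore of order $N^{-1/2}$ as soon as both sides of the rectangle exceed a constant. Ekström & Belyaev (2001) report the bound $O(N^{-1/4})$ for their block estimator of $\gamma$, when the sides are comparable. That estimator, unlike (2), does not require a bound on $m$.

The number of parameters alone does not determine the rate. On an $n\times n$ square, take $\mathcal V=\{(a,1),(1,a)\}$ with $a=\lfloor cn\rfloor\ge2$ and $c$ small. The parameters then make up a fixed proportion of $N$. Yet $K=2a+2$, so for $\delta=2$ the risk is still of order $N^{-1/2}$.

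**Corollary 1**
*Let $n_1=n_2=n$, and let $m,\delta,\tau,\gamma_0$ be fixed.*

*(i) If $\mathcal V$ consists of all directions with $|a_v|\vee|b_v|\le k$, where $k\ge1$ is arbitrary, then*
$$
R\asymp1\wedge\big(N^{-\delta/(2+\delta)}+D^3/N\big).
$$

*(ii) Sets of $D_n$ directions with $R\to0$ exist if and only if $D_n=o(n^{2/3})$.*

*(iii) If $\delta=2$, sets of $D_n$ directions with $R=O(1/n)$ exist if and only if $D_n=O(n^{1/3}\log^{2/3}n)$.*

*Remark.* By (i), the shortest directions keep the rate $1/n$ only up to $D\asymp n^{1/3}$. The logarithmic gain in (iii) comes from directions under a hyperbola. The exponent $2/3$ in (ii) is that of Jarník (1926) for convex lattice chains. The counting in (iii) is of the kind used by Alcántara *et al.* (2025) and Balog & Bárány (2026).

*Proof.* We first note that if $A+B\le\ell D^{3/2}$ and $D$ is large in terms of $\ell$, then
$$
K\ge c(\ell)D^3.\tag{10}
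$$
Indeed, at least $D/2$ directions have $|a_v|+|b_v|\le2\ell\sqrt D$. For a small $\epsilon=\epsilon(\ell)$, at most $D/4$ of these have a coordinate of modulus below $\epsilon\sqrt D$. At least half of the remaining ones lie in the same set $\mathcal V_\pm$, and (3) gives $K\ge(D/8)^2\epsilon^2D$.

In (i), $D\asymp k^2$ and $A+B\le CD^{3/2}$. The upper bound follows from (5) and $R\le C$. The lower bound follows from (4) and (10). For bounded $D$ the term $D^3/N$ is negligible.

Sufficiency in (ii) follows by taking subsets of the sets in (i). For necessity, let $D_n\ge\epsilon n^{2/3}$ along a subsequence. If $A\vee B\ge n$, all cells are free and $\omega\ge N$. Otherwise (10) applies and gives $K\ge c(\epsilon)N$. In either case $R$ stays away from zero.

For (iii), divide each of $\mathcal V_\pm$ into classes according to $2^j\le|b_v/a_v|<2^{j+1}$. A class contains at most $\sqrt2\,k$ directions with $|a_vb_v|\le k$. If $v$ and $w$ lie in classes $j$ and $j'$, then
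$$
|a_vb_w|\wedge|a_wb_v|\asymp2^{-|j-j'|/2}\,|a_vb_v|^{1/2}|a_wb_w|^{1/2}.\tag{11}
$$
A class with $D'$ members therefore contributes at least $cD'^3$ to $K$. Since $|a_vb_v|\le K$ for all $v$, at most $C\log(2+K)$ classes are non-empty. Hölder's inequality gives
$$
D\le2+CK^{1/3}\log^{2/3}(2+K).
$$
By (4), $R=O(1/n)$ forces $K=O(n)$, and necessity follows.

Conversely, there are $(6/\pi^2+o(1))k\log k$ coprime pairs $a,b\ge1$ with $ab\le k$. For this set $A=B\le k^2$, and (11) gives $K\le Ck^3\log k$. Take $k$ to be a sufficiently large constant times $(n/\log n)^{1/3}$, and keep $D_n$ of the directions. Then $K=O(n)$ and $\rho\log(2D)\to0$, so Theorem 2 gives $R=O(1/n)$. □

## 4. Appendix

*Proof of Lemma 1.* The penalty in (1) is the maximum of $\sum\Delta_{ij}(1-M_{ij})$ over symmetric $\Delta$ supported on $\{i\sim j\}$ with entries in $[-1,1]$. This set is convex and compact, so the minimax theorem gives
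$$
\omega=\max_\Delta\Big\{\sum_{i,j}\Delta_{ij}+\inf_M\big(\|M\|_F-\operatorname{tr}(P\Delta PM)\big)\Big\}.
$$
The infimum is $0$ if $\|P\Delta P\|_F\le1$, and $-\infty$ otherwise. □

*Proof of Lemma 2.* Since $M\mu=0$,
$$
N(\hat\gamma-\gamma)=\sum_{i\sim j}(X_iX_j-E[X_iX_j])+\sum_{i\sim j}(M_{ij}-1)X_iX_j+\sum_{i\not\sim j}M_{ij}X_iX_j.
$$
Write the first sum as $\sum_iU_i$, where $U_i$ is the sum over $j$. The $U_i$ are independent within each residue class of $i$ modulo $3m+1$. The inequality $E|\sum U_i|^p\le2\sum E|U_i|^p$ for independent centered variables, $1\le p\le2$ (von Bahr & Esseen, 1965), with $p=1+\delta/2$, bounds the first sum in $L^1$ by $CN^{2/(2+\delta)}$.

The second sum has $L^1$ norm at most $C\sum_{i\sim j}|M_{ij}-1|$.

For the third sum, let $i\not\sim j$ and $k\not\sim l$. By independence, $X_iX_j$ and $X_kX_l$ have bounded second moments. Moreover, $E[X_iX_jX_kX_l]=0$ unless each of $k,l$ is related by $\sim$ to $i$ or $j$. Each pair is thus correlated with at most $4q^2$ pairs, and the third sum has second moment at most $C\|M\|_F^2$. □

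*Proof of Lemma 3.* The first assertion is Katz's criterion. For the second, reflect the rectangle if necessary so that $K_-\ge K/2$, and put its lower left cell at the origin. Write the directions of $\mathcal V_-$ as $(a,-b)$ with $a,b>0$.

The polynomial $\sum_xg(x)z_1^{x_1}z_2^{x_2}$ of a ghost $g$ is divisible by $\prod(z_1^a-z_2^b)$, the product being over $\mathcal V_-$ (Hajdu & Tijdeman, 2001, Theorem 1). Give $z_1,z_2$ positive weights $s,t$. Lowest weighted degrees add under multiplication, so $g(x)=0$ whenever
$$
sx_1+tx_2<\sum(sa\wedge tb).
$$
As $s,t$ vary, these triangles fill the part of the quadrant strictly below the convex chain with edges $\mathcal V_-$ that joins the two axes, steepest edge first. This region lies in $[0,A)\times[0,B)$, and summing trapezoids shows that its area is $K_-/2$. It is closed under decreasing a coordinate, so the unit squares at its lattice points cover it. It therefore contains at least $K/4$ cells. □

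*Proof of Lemma 4.* Let $\mathcal Q$ be a $u\times w$ box, and put $Q=uw$. At most $|a_v|w+|b_v|u$ lines of direction $v$ meet $\mathcal Q$. Let the rows of $W$ be a maximal linearly independent set of indicators of such lines in $\mathcal Q$, for $v\in\mathcal W$. There are $p\le rQ$ rows, and their squared norms have sum at most $DQ$. By the Hadamard and arithmetic–geometric mean inequalities,
$$
\det(WW^T)\le(DQ/p)^p\le(eD/r)^{rQ}.
$$

The integer ghosts in $\mathcal Q$ form the lattice $\Lambda=\mathbb Z^{\mathcal Q}\cap\ker W$, of rank $k=Q-p\ge(1-r)Q$. Its covolume equals that of the lattice of integer vectors in the row space of $W$ (Schmidt, 1991, Chapter I). Hence $\operatorname{covol}(\Lambda)^2\le\det(WW^T)$.

Choose an echelon basis $f_1,\dots,f_k$ of $\Lambda$, with first non-zero entries at $y_1\prec\dots\prec y_k$. Let $f_j'$ be the component of $f_j$ orthogonal to $f_{j+1},\dots,f_k$, and put $g_j=f_j'/\|f_j'\|$. The $g_j$ are orthonormal ghosts, and $g_j$ vanishes before $y_j$. Also, $f_j'(y_j)=f_j(y_j)$ is a non-zero integer. Thus
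$$
\prod_jg_j(y_j)^2\ge\prod_j\|f_j'\|^{-2}=\operatorname{covol}(\Lambda)^{-2},
$$
and the arithmetic–geometric mean inequality gives
$$
\sum_jg_j(y_j)^2\ge k(eD/r)^{-rQ/k}\ge Q(e^2D/r)^{-2r}.
$$
Here we used $1-r\ge e^{-2r}$.

By Bessel's inequality, the Fourier transforms of the $g_j$ satisfy $\sum_j|\hat g_j|^2\le Q$ everywhere. By Parseval's identity, $\sum_j\|g_j*f\|^2\le Q\|f\|^2$. Comparing the two sums, we find a $j$ with
$$
\|g_j*f\|^2\le(e^2D/r)^{2r}g_j(y_j)^2\|f\|^2.
$$
Take $g(y)=g_j(y+y_j)/g_j(y_j)$. □

*Proof of Lemma 5.* We discard a few cells of $\mathcal T$ and give the others a triangular system of ghosts with small norms. All constants in this proof are absolute.

*Step 1: the corners.* For $t,s>0$ define
$$
\eta(t,s)=\sum_v\frac{|a_v|}t\wedge\frac{|b_v|}s.
$$
Let $\alpha_\pm(\sigma)$ be the sum of $|a_v|$ over those $v\in\mathcal V_\pm$ with $|b_v|>\sigma|a_v|$. Then $\int_0^\infty\alpha_\pm^2=K_\pm$, and
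$$
\eta(t,\sigma t)=\frac{\varphi(\sigma)}t,\qquad \varphi(\sigma)=\frac1\sigma\int_0^\sigma(\alpha_++\alpha_-).
$$
Hardy's inequality gives $\int_0^\infty\varphi^2\le8K$. So the set $\{\eta>z\}$ has area $\int\varphi^2/(2z^2)\le4K/z^2$. Since $\eta$ decreases in each argument, this set contains at most $4K/z^2$ pairs of positive integers.

*Step 2: discarding cells.* Let $\xi$ be uniform on $[1/3,2/3]$. Cut $\mathcal I$ into four rectangles, after column $\lfloor\xi n_1\rfloor$ and row $\lfloor\xi n_2\rfloor$. In each rectangle count the coordinates from its own corner of $\mathcal I$, so that it becomes $\{1,\dots,u_1\}\times\{1,\dots,u_2\}$. Reflections do not change $|a_v|$ or $|b_v|$.

Let $\zeta$ be uniform on $(0,1)$. For a positive integer $x$, let $\ell(x)$ be the largest of the numbers $\lceil2^{k+\zeta}\rceil$, $k\ge-1$, that does not exceed $x$. Then $x/2<\ell(x)\le x$. Put
$$
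t(x)=\lceil\beta\ell(x)\rceil,\qquad w_h=\lceil\beta n_h\rceil,\quad h=1,2.
$$
Discard the cell $x=(x_1,x_2)\in\mathcal T$ if one of the following holds:

(a) $x_h-2(t(x_h)-1)<\ell(x_h)$ for some $h$;

(b) $x_h+2(w_h-1)>u_h$ for some $h$;

(c) $\eta(x_1,x_2)>\beta^2\varepsilon$.

If (a) holds, then $\beta\ell(x_h)>1$ and $x_h<(1+2\beta)\ell(x_h)$. Some number $2^{k+\zeta}$ then lies between $(1-\beta)x_h/(1+2\beta)$ and $x_h$, which has probability at most $C\beta$.

If (b) holds for a cell in a given rectangle, then $u_h$ takes one of fewer than $2\beta n_h$ values, each of probability at most $3/n_h$.

By Step 1, (c) removes at most $16K\beta^{-4}\varepsilon^{-2}$ cells in all. We can therefore fix $\xi$ and $\zeta$ so that the set $\mathcal T'$ of remaining cells satisfies
$$
|\mathcal T\setminus\mathcal T'|\le C\big(\beta|\mathcal T|+K\beta^{-4}\varepsilon^{-2}\big).\tag{12}
$$

*Step 3: the ghosts.* Let $x\in\mathcal T'$, $t=t(x_1)$ and $s=t(x_2)$. Then $t\le w_1$ and $s\le w_2$. Since $t\ge\beta x_1/2$ and $s\ge\beta x_2/2$, we have $\eta(t,s)\le2\beta\varepsilon$.

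Order $\mathbb Z^2$ by the value of $y_1/t+y_2/s$, breaking ties lexicographically. Let $\mathcal W'$ consist of the directions with $|b_v|/s\le|a_v|/t$, and let $\mathcal W''=\mathcal V\setminus\mathcal W'$. Then
$$
\sum_{\mathcal W'}\Big(\frac{|a_v|}{w_1}+\frac{|b_v|}s\Big)+\sum_{\mathcal W''}\Big(\frac{|a_v|}t+\frac{|b_v|}{w_2}\Big)\le\frac\rho\beta+\eta(t,s)\le3\beta\varepsilon=:r.
$$
Apply Lemma 4 to $\mathcal W'$, with sides $w_1,s$ and with $f$ the unit mass at the origin, to get $g'$. Apply it to $\mathcal W''$, with sides $t,w_2$ and with $f=g'$, to get $g''$.

The convolution $g=g'*g''$ is a ghost for $\mathcal V$. Both factors are supported in $\{y\succeq0\}$, so $g$ is too, and $g(0)=1$. Furthermore,
$$
\|g\|^2\le(e^2D/r)^{4r}.\tag{13}
$$

On the support of $g'$ we have $|y_2|<s$, and hence $y_1\ge-ty_2/s>-t$. Likewise $y_2>-s$ on the support of $g''$. Both factors are thus supported in $[1-t,w_1-1]\times[1-s,w_2-1]$. Since (a) and (b) fail, the translate $g_x=g(\cdot-x)$ is supported in
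$$
[\ell(x_1),u_1]\times[\ell(x_2),u_2].\tag{14}
$$

*Step 4: a determinant.* Order $\mathcal T'$ first by rectangle, next lexicographically by $(\ell(x_1),\ell(x_2))$, and finally by the order of Step 3. The last order is the same for all cells that agree in the first two respects. By (14) and the one-sidedness of $g$, we have $g_x(y)=0$ whenever $y$ precedes $x$.

Let $p_x$ be column $x$ of $P$. Since $Pg_x=g_x$, we have $\langle g_x,p_y\rangle=g_x(y)$. The distance from $p_x$ to the span of the preceding columns is therefore at least $1/\|g_x\|$. As $P_{\mathcal T'}$ is the Gram matrix of these columns, (13) gives
$$
\det P_{\mathcal T'}\ge(e^2D/r)^{-4r|\mathcal T|}.
$$
The eigenvalues of $P_{\mathcal T'}$ lie in $[0,1]$. Also $1/\varepsilon\le L$, so $e^2D/r\le L^3/\beta$. Consequently
$$
d(\mathcal T',L^{-\varepsilon})\le\frac{4r|\mathcal T|\log(L^3/\beta)}{\varepsilon\log L}\le24\beta\log_2(1/\beta)\,|\mathcal T|.
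$$
By interlacing, $d(\mathcal T,L^{-\varepsilon})\le d(\mathcal T',L^{-\varepsilon})+|\mathcal T\setminus\mathcal T'|$. Now use (12). □

*Proof of Lemma 6.* Write $\mathcal T=\mathcal T(z)$ and $d=d(\mathcal T,\theta)$. Let $H$ be the inclusion matrix of $\mathbb R^{\mathcal T}$ in $\mathbb R^{\mathcal I}$, and put
$$
\Gamma=H^T\Delta H,\qquad \Delta'=\Delta-H\Gamma H^T.
$$
Each row of the symmetric matrix $\Delta'$ has at most $q$ non-zero entries, all of modulus at most $z$. Thus $\|\Delta'\|\le qz$.

Let $\Pi$ project on the eigenvectors of $P_{\mathcal T}$ with eigenvalues at least $\theta$. Let $P_{\mathcal T}^-$ be the inverse of $P_{\mathcal T}$ on that space, and zero on its orthogonal complement. The matrix $S=PHP_{\mathcal T}^-$ satisfies
$$
PS=S,\qquad H^TS=\Pi,\qquad \|S\|^2\le1/\theta.
$$
It follows that $S^TP\Delta PS=S^T\Delta'S+\Pi\Gamma\Pi$, and hence
$$
\Delta=\big(\Delta'-HS^T\Delta'SH^T\big)+HS^T(P\Delta P)SH^T+H(\Gamma-\Pi\Gamma\Pi)H^T.
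$$
The first term has operator norm at most $2qz/\theta$. The second has Frobenius norm at most $1/\theta$, so at most $z^{-2}$ of its singular values exceed $qz/\theta$. The third has rank at most $2d$. By Weyl's inequalities, at most $2d+z^{-2}$ singular values of $\Delta$ exceed $3qz/\theta$.

On the other hand, the support of a row of $\Delta$ meets the supports of at most $(4m+1)^2\le q^2$ rows. Among the rows indexed by $\mathcal T(3qz/\theta)$ we can therefore select at least $\nu(3qz/\theta)/q^2$ with disjoint supports. They are orthogonal and have norms above $3qz/\theta$. So at least that many singular values of $\Delta$ exceed $3qz/\theta$. □
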